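# Computing Tail Risk Sensitivities for Smooth Gaussian Models in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivities of distortion risk measures can depend on outcomes that independent sampling almost never produces. We ask how many simulation runs are needed to compute them. The model has Gaussian inputs of arbitrary dimension, is nondegenerate in one input, and has Wiener chaos components that decay at a known, sufficiently fast rate. These assumptions give a moment bound $M(p)$ on the size of the loss at tail probability $p$. We show that $n$ runs estimate the value-at-risk sensitivity at that level with error at most $M(p)^C/\sqrt n$, where $C$ is an absolute constant. Conversely, every adaptive algorithm needs at least of order $M(p)^{2/41}/\log^2(1/p)$ runs for unit error. Thus $p^{-o(1)}$ runs suffice exactly when the assumed decay is faster than every geometric rate. In that case we obtain the canonical rate and a central limit theorem for the untruncated gradient, for every distortion function that is Hölder continuous at 0 and 1. Only runs of the model are counted. The auxiliary computation is at least of order $1/p$.

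*Key words:* sensitivity analysis; distortion risk measure; rare-event simulation; Wiener chaos; query complexity

## 1. Introduction

Risk management requires derivatives of quantities determined by the tail of a distribution. Let $Z=g(\Upsilon;\theta)$ be the output of a simulation with input $\Upsilon\in\mathbb R^m$, and let $F(\cdot\,;\theta)$ be its distribution function. A *distortion risk measure* has the form

$$\vartheta(\theta)=\int_0^1F^{-1}(y;\theta)\,\mu(dy),\tag{1}$$

where $\mu$ is a probability measure on $(0,1)$ and $w(y)=\mu((1-y,1))$ is the *distortion function*. Examples are value-at-risk (VaR), conditional value-at-risk, the proportional hazard distortion $w(y)=y^\gamma$, and the prospect theory weight $w(y)=\exp(-(-\log y)^\alpha)$ of Prelec (1998).

Following Hong (2009) and Cao and Wan (2017), Glynn et al. (2021) estimated the gradient of (1) using generalized likelihood ratio (GLR) weights (Peng et al. 2018). Their central limit theorems (CLTs) require the tails to be cut off, and they identified the scarcity of tail samples as the main obstacle. More recently, Jiang et al. (2025) optimized a version of (1) with finitely many quantile levels, and Cao et al. (2026) treated piecewise polynomial distortions.

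The obstacle goes beyond the method of proof. A sample of size $n$ is unlikely to contain an outcome whose tail probability is much below $1/n$, yet (1) gives such outcomes weight about $w(1/n)$. This is far above $n^{-1/2}$ when $\gamma<1/2$, and it decays more slowly than every power of $n$ for Prelec's function with $\alpha<1$. The underlying question is how far into the tail any algorithm can see with $n$ runs of a high-dimensional black-box model.

This paper answers that question for smooth, nondegenerate functions of Gaussian inputs, up to a constant in the exponent and a logarithmic factor. Let $\Upsilon$ be standard normal, and let $g=\sum_{j\ge0}g_j$ be the Wiener chaos expansion, in which $g_j$ collects the Hermite terms of degree $j$. Put

$$[g]_q=\sum_{j\ge0}(e^2q)^{j/2}\|g_j\|_2 .\tag{2}$$

We assume a known bound $L(q)$, possibly infinite for large $q$, on this norm and on two related quantities given in Section 3. Hypercontractivity and Markov's inequality then give $P(|Z|>M(p))\le p$, where

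$$M(p)=\min_{q\ge28}L(q)\,p^{-1/q}.\tag{3}$$

Theorems 3 and 4 show that the number of runs needed at tail probability $p$ is governed by a power of $M(p)$, in every dimension. *The cost of the tail is set by how large the loss can be, rather than by how rare it is.* Under the nondegeneracy condition, the resulting costs for fixed accuracy are as follows.

| Model | Runs needed at tail probability $p$ |
|---|---|
| Polynomial of fixed degree | at most $(\log(1/p))^{O(1)}$ |
| Lognormal portfolio of any size, with bounded volatilities | at most $\exp(O(\sqrt{\log(1/p)}))$ |
| Derivatives with square-integrable payoffs, revalued at a small fraction $r^2$ of their maturity | $p^{-\Theta(r^2)}$ |

Importance sampling guided by a surrogate is well established (Dubourg et al. 2013). Bettels and Weber (2024) applied it to distortion risk measures and left guarantees in high dimension open. Efficient methods for black-box or high-dimensional problems typically exploit self-similar tails (Deo and Murthy 2025), a low-dimensional important subspace (Uribe et al. 2021, Tong and Stadler 2023), or a unique dominating point (Wang et al. 2026). We assume none of these structures. To our knowledge, no dimension-free characterization in terms of smoothness was previously available, even for tail probabilities.

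Our method restricts the model to a random low-dimensional sphere, learns it there, and uses what was learned to rank candidate inputs. The restriction is the one used by Ghazi et al. (2018) for Gaussian polynomials. The principle that random subspaces detect very small sets comes from Raz (1999) and Klartag and Regev (2011). The main new step is Theorem 2, which learns the restricted model in a high moment norm from far fewer runs than the approximating polynomial has coefficients. The lower bound adapts an argument of Arias-Castro et al. (2013).

We take $\theta$ to be scalar; gradients are handled coordinatewise. The letter $C$ denotes absolute constants that may change from line to line. Section 2 constructs the sampler, and Section 3 applies it to distortion risk measures. Section 4 proves the lower bounds, and Section 5 gives examples.

## 2. The General Theory

In this section $\theta$ is fixed and $Z=g(\Upsilon)$. We use three known facts.

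**(F.1)** If $h$ belongs to the $j$th chaos and $s\ge2$, then $\|h\|_s\le s^{j/2}\|h\|_2$ (hypercontractivity; see Janson 1997).

**(F.2)** If $X_1,\dots,X_l$ are jointly Gaussian standard normal vectors whose joint covariance matrix is at most $\lambda I$, then $E\prod_i f_i(X_i)\le\prod_i\|f_i(X_i)\|_\lambda$ for $f_i\ge0$ (Chen et al. 2015, Theorem 1).

**(F.3)** If $K$ is a seminorm, $G$ is a standard normal vector and $s\ge1$, then $\|K(G)\|_s$ is within an absolute factor of $EK(G)+\sqrt s\,\sup_{|x|\le1}K(x)$. The upper bound is Gaussian concentration (Ledoux 1996), and the lower bound follows by considering one linear functional.

### 2.1. Sampling by Rank on a Random Sphere

Fix $t\ge1$ and $k\ge2$. Let $\Xi$ be an $m\times k$ matrix of independent standard normal variables, and let $\sigma$ be the uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^k$. For each $a\in\mathbb S$, the vector $\Xi a$ has the law of $\Upsilon$. We call $u(a)=g(\Xi a)$ the *slice*. One *replication* has three steps.

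1. Draw $\Xi$, and use runs of the model to build a surrogate $\hat u$ for $u$.
2. Draw $N=\lceil e^t\rceil$ independent directions from $\sigma$. Sort them as $a_{(1)},\dots,a_{(N)}$ in decreasing order of $\hat u$.
3. Draw $I$ with $P(I=i)=1/(iH)$, where $H=\sum_{i\le N}1/i\le t+2$. Run the model at $X=\Xi a_{(I)}$, and assign the weight $W=IH/N$.

The first result requires no smoothness.

**Theorem 1** *For every integrable $\psi$, $E[W\psi(X)]=E\psi(\Upsilon)$. Suppose that $P(|\hat u(a)-u(a)|>\varepsilon)\le e^{-3t}$ for an independent $a\sim\sigma$. If $\psi$ vanishes outside $\{g>z\}$, and $P(Z>z-2\varepsilon)\le p$ for some $p\in[e^{-t},1]$, then*

$$E[W^2\psi(X)^2]\le5(t+2)\,e^{2t^2/k}\,p^{3/2}\,\|\psi(\Upsilon)\|_4^2 .\tag{4}$$

*Proof.* Averaging over $I$ turns $W\psi(X)$ into $N^{-1}\sum_l\psi(\Xi a_l)$, which proves unbiasedness. It turns $W^2\psi(X)^2$ into $HN^{-2}\sum_lR_l\,\psi(\Xi a_l)^2$, where $R_l$ is the rank of $a_l$. Since $R_l\le1+\sum_{i\ne l}\mathbf 1\{\hat u(a_i)\ge\hat u(a_l)\}$, independent $a,a'\sim\sigma$ satisfy

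$$E[W^2\psi(X)^2]\le H\Big(N^{-1}E\psi^2+E\big[\psi(\Xi a)^2\,\mathbf 1\{\hat u(a')\ge\hat u(a)\}\big]\Big).$$

By the Cauchy–Schwarz inequality, $N^{-1}E\psi^2\le p^{3/2}\|\psi\|_4^2$. The surrogate errs by more than $\varepsilon$ at $a$ or $a'$ with probability at most $2p^3$. That event contributes at most $\sqrt2\,p^{3/2}\|\psi\|_4^2$ to the last expectation.

Outside that event, a nonzero integrand forces $g(\Xi a')>z-2\varepsilon$. Condition on $a,a'$, put $\rho=\langle a,a'\rangle$, and apply (F.2) with $\lambda=1+|\rho|$. With Hölder's inequality, this gives

$$E\big[\psi(\Xi a)^2\mathbf 1\{g(\Xi a')>z-2\varepsilon\}\mid a,a'\big]\le\|\psi\|_4^2\,p^{2/\lambda-1/2}\le\|\psi\|_4^2\,p^{3/2}e^{2t|\rho|}.$$

The even moments of $\rho$ are at most those of $N(0,1/k)$, so $Ee^{2t|\rho|}\le2e^{2t^2/k}$. Adding the three contributions gives (4). □

Thus a sphere of dimension about $\log^2(1/p)$ suffices for any event of probability $p$. This already covers some discontinuous models.

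**Corollary 1** *Suppose that $g=\varphi\circ\mathcal P$, where $\varphi$ is a known measurable function and each run returns the value of an unknown vector-valued polynomial $\mathcal P$ of degree at most $d$. If $P(Z>z)\ge e^{-t}$, then this probability has an unbiased estimator that uses $O_d(t^{2d})$ runs and has relative variance $O(t)$.*

*Proof.* Take $k=\lceil t^2\rceil+1$. The polynomial $x\mapsto\mathcal P(\Xi x)$ is determined by $\binom{k+d}{d}$ evaluations, so we may take $\hat u=u$. Apply (4) with $\varepsilon=0$, $\psi=\mathbf 1\{g>z\}$ and $p=P(Z>z)$. □

### 2.2. Two Moment Inequalities

For general $g$, we must control the surrogate in a high moment norm. Hölder's inequality interpolates between norms in the variable $1/q$, which is too weak here. The next lemma interpolates in $\log q$. Its proof uses Gaussian decoupling (Kwapień 1987) and the iteration of (F.3) familiar from moment estimates for chaos (Arcones and Giné 1993, Latała 2006). It is essential that the constant be only exponential in the degree.

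**Lemma 1** *If $h$ belongs to the $j$th chaos and $q\ge2$, then $\|h\|_q^2\le C^j\|h\|_2\|h\|_{q^2}$.*

*Proof.* Assume $j\ge1$. Let $T$ be the symmetric $j$-linear form for which $T(x,\dots,x)$ is the top-degree part of $h$. Let $G_1,\dots,G_j$ be independent standard normal vectors, and put $\widetilde T=T(G_1,\dots,G_j)$ and $\bar G=j^{-1/2}\sum_lG_l$.

Conditioning on $\bar G$ preserves the $j$th chaos, so comparing top-degree parts gives $E[\widetilde T\mid\bar G]=j^{-j/2}h(\bar G)$. Polarization with independent signs $\epsilon_l$ gives

$$E_\epsilon\Big[\epsilon_1\cdots\epsilon_j\,h\Big(j^{-1/2}\sum_l\epsilon_lG_l\Big)\Big]=j^{-j/2}j!\,\widetilde T.$$

Since $j!\ge(j/e)^j$, for every $s\ge1$ we have

$$e^{-j}j^{j/2}\|\widetilde T\|_s\le\|h\|_s\le j^{j/2}\|\widetilde T\|_s.\tag{5}$$

Define $K_0^\lambda=|T|$ and, recursively,

$$K_l^\lambda(x_{l+1},\dots,x_j)=EK_{l-1}^\lambda(G_l,x_{l+1},\dots,x_j)+\lambda\sup_{|x|\le1}K_{l-1}^\lambda(x,x_{l+1},\dots,x_j).$$

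Each $K_l^\lambda$ is a seminorm in each argument. Applying (F.3) to one $G_l$ at a time shows that $\|\widetilde T\|_s$ is within a factor $C^j$ of $K_j^{\sqrt s}$.

Moreover, $(K_l^\lambda)^2\le K_l^1K_l^{\lambda^2}$ pointwise. This holds for $l=0$, and by Cauchy–Schwarz it is preserved under expectations, suprema, sums and multiplication by $\lambda$. Taking $\lambda=\sqrt q$ gives $\|\widetilde T\|_q^2\le C^j\|\widetilde T\|_1\|\widetilde T\|_{q^2}$. Now use (5). □

Write $\|\cdot\|_{\sigma,s}$ for the norm of $L^s(\sigma)$. Averaging over a sufficiently large sphere removes the factor $q^{j/2}$ from (F.1).

**Lemma 2** *If $h$ belongs to the $j$th chaos, $q\ge4$ and $jq\le k$, then $\big\|\,\|h\circ\Xi\|_{\sigma,4}\big\|_q\le C^j\|h\|_2$.*

*Proof.* Assume $j\ge1$ and put $l=\lceil q/4\rceil$. Let $a_1,\dots,a_l\sim\sigma$ be independent, and let $\sqrt\lambda$ be the operator norm of the matrix with these columns. By (F.2) and (F.1),

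$$E\|h\circ\Xi\|_{\sigma,4}^{4l}=E\prod_{i\le l}h(\Xi a_i)^4\le\|h\|_2^{4l}\,E(2\sqrt\lambda)^{4jl}.$$

Multiplying the columns by independent $\chi_k$ variables gives a Gaussian $k\times l$ matrix $\Gamma$. Jensen's inequality yields $\|\sqrt\lambda\|_s\le2k^{-1/2}\big\|\,\|\Gamma\|_{\rm op}\big\|_s$. Since $E\|\Gamma\|_{\rm op}\le\sqrt k+\sqrt l$, (F.3) bounds this by $C$ for $s=4jl\le2k$. □

### 2.3. Learning the Slice

A polynomial of degree $d$ in $dq^2$ variables has at least $q^{2d}$ coefficients. The following procedure uses only $C^dq^2$ runs.

**Theorem 2** *Let $q\ge4$, let $d\ge1$ be an integer, and put $k=\lceil dq^2\rceil$. There is a randomized procedure that evaluates $g$ at no more than $C^dq^2$ nonadaptively chosen points and returns a polynomial $\hat u$ of degree at most $d$ such that*

$$\Big(E\int|\hat u-u|^q\,d\sigma\Big)^{1/q}\le e^{-d}[g]_q .\tag{6}$$

*Proof.* Assume $[g]_q<\infty$. Let $\mathcal H_i$ be the space of spherical harmonics of degree $i$, and write $u=\sum_iu_i$ with $u_i\in\mathcal H_i$. For $i\le d$,

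$$D_i:=\dim\mathcal H_i\le(2k)^i/i!\le e^{4d}q^{2i}.$$

The homogeneous extension of $h\in\mathcal H_i$ belongs to the $i$th chaos on $\mathbb R^k$, and $\|h(G)\|_s=\||G|^i\|_s\|h\|_{\sigma,s}$. For $2\le s\le q^2$ we have $is\le k$, so $k^{i/2}\le\||G|^i\|_s\le(Ck)^{i/2}$. Hence (F.1) and Lemma 1 give

$$\|h\|_{\sigma,4}\le C^i\|h\|_{\sigma,2},\qquad\|h\|_{\sigma,q}^2\le C^i\|h\|_{\sigma,2}\|h\|_{\sigma,q^2}.\tag{7}$$

*Step 1: High degrees.* Let $\Pi$ be the projection onto harmonics of degree greater than $d$. It annihilates $g_j\circ\Xi$ for $j\le d$. For fixed $a$, the variable $\Pi(g_j\circ\Xi)(a)$ belongs to the $j$th chaos of $\Xi$. By rotation invariance, its second moment equals $E\|\Pi(g_j\circ\Xi)\|_{\sigma,2}^2\le\|g_j\|_2^2$. Thus (F.1) gives

$$\|\Pi u(a)\|_q\le\sum_{j>d}q^{j/2}\|g_j\|_2\le e^{-d-1}[g]_q.\tag{8}$$

*Step 2: The noise at degree $i$.* Fix $i\le d$, and put $r_i=\sum_{j\ge i}g_j\circ\Xi$ and $\varrho_i=\|r_i\|_{\sigma,4}$. For $i\le j\le dq$, Lemma 2 and (F.1) give

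$$\big\|\,\|g_j\circ\Xi\|_{\sigma,4}\big\|_q\le\min(C,\sqrt q)^j\|g_j\|_2\le C^iq^{(j-i)/2}\|g_j\|_2 .$$

By (F.1), the terms with $j>dq$ contribute at most $e^{-dq}[g]_q\le q^{-i/2}[g]_q$. Therefore

$$\|\varrho_i\|_q\le C^dq^{-i/2}[g]_q.\tag{9}$$

Also $\|u_i\|_{\sigma,2}\le\varrho_i$, since $u-r_i$ is a polynomial of degree less than $i$.

*Step 3: An unbiased estimator of $u_i$.* Let $\mathcal L_0h=h(1,0,\dots,0)$, and for $i\ge1$ let

$$\mathcal L_ih=\frac1{2i}\sum_{l=0}^{2i-1}(-1)^l\,h\big(\cos(\pi l/i),\sin(\pi l/i),0,\dots,0\big).$$

This functional annihilates polynomials of degree less than $i$. It equals one on $h_*=\mathrm{Re}(x_1+\sqrt{-1}\,x_2)^i$, and $\|h_*\|_{\sigma,2}^2\le2^ii!/k^i$. Its representer $\tau\in\mathcal H_i$ therefore satisfies $\|\tau\|_{\sigma,2}^2\ge4^{-i}D_i$.

For an independent Haar orthogonal matrix $O$, define

$$Y(a)=D_i\,\|\tau\|_{\sigma,2}^{-2}\,\mathcal L_i(u\circ O)\,\tau(O^{-1}a).$$

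The whole function $Y$ costs $\max(2i,1)$ runs. The spaces $\mathcal H_i$ are inequivalent, absolutely irreducible representations of the orthogonal group. Schur orthogonality thus gives, for $h\in\mathcal H_i$,

$$E_O\big[\mathcal L_i(u\circ O)\,\langle\tau,h\circ O\rangle\big]=\|\tau\|_{\sigma,2}^2\,\langle u_i,h\rangle/D_i.$$

Hence $E[Y\mid\Xi]=u_i$. Since $\mathcal L_i(u\circ O)=\mathcal L_i(r_i\circ O)$, Cauchy–Schwarz and (7) give

$$E[Y(a)^2\mid\Xi]\le D_i^2\|\tau\|_{\sigma,2}^{-4}\|\tau\|_{\sigma,4}^2\,\varrho_i^2\le C^dq^{2i}\varrho_i^2.$$

Let $\omega$ be the least odd integer that is at least $2q^2$. Let $\tilde u_i$ be the pointwise median of $\omega$ averages, each of $\nu$ conditionally independent copies of $Y$. Each average has standard deviation at most $s=C^dq^i\varrho_i/\sqrt\nu$. Chebyshev's inequality and a union bound give $P(|\tilde u_i(a)-u_i(a)|>xs\mid\Xi)\le(2/x)^\omega$. Integrating,

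$$E\big[\|\tilde u_i-u_i\|_{\sigma,q^2}^{q^2}\mid\Xi\big]\le(4s)^{q^2}.\tag{10}$$

*Step 4: Denoising.* Put $\lambda=q^{i/2}\nu^{-1/4}$. Let $\hat u_i$ be the unique minimizer over $\mathcal H_i$ of

$$J(h)=\big(\lambda^2\|h\|_{\sigma,2}^2+\lambda^{-2}\|h-\tilde u_i\|_{\sigma,q^2}^2\big)^{1/2}.$$

Both $\lambda\|\hat u_i-u_i\|_{\sigma,2}$ and $\lambda^{-1}\|\hat u_i-u_i\|_{\sigma,q^2}$ are at most $2J(u_i)$. By (7), $\|\hat u_i-u_i\|_{\sigma,q}\le C^dJ(u_i)$. By (9) and (10),

$$\|J(u_i)\|_q\le\big(\lambda+C^d\lambda^{-1}q^i\nu^{-1/2}\big)\|\varrho_i\|_q\le C^d\nu^{-1/4}[g]_q .$$

All powers of $q$ have canceled. Set $\hat u=\sum_{i\le d}\hat u_i$. Taking $\nu=C_1^d$ for a large absolute integer $C_1$ makes the sum of these $d+1$ errors at most $e^{-d}[g]_q/2$. With (8), this proves (6). The number of runs is at most $(d+1)^2\omega\nu\le C^dq^2$. □

## 3. Gradient Estimation for Distortion Risk Measures

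An *envelope* is a nondecreasing function $L:[28,\infty)\to(0,\infty]$ such that $L(28)<\infty$, $L(q)\ge6\sqrt q$, and $x\mapsto\log L(e^x)$ is convex and lower semicontinuous. The norm (2) itself has this convexity, which is used only in Section 4. Write $\dot g=\partial g/\partial\theta$, and let a prime on a function of the input denote $\partial/\partial\upsilon_1$. The class $\mathcal M(L)$ consists of all models, of any dimension, that satisfy the following conditions for every $q\ge28$.

**(C.1)** Smoothness: $[g]_q\le L(q)$ and $[\dot g]_q\le L(q)$.

**(C.2)** Nondegeneracy: $g'$ never vanishes, and $\|1/g'\|_q\le L(q)$.

Under (C.1), $g$ and $\dot g$ have infinitely differentiable versions, which we use. Define

$$\mathcal T\psi=\upsilon_1\psi/g'-(\psi/g')',\qquad A=\mathcal T\dot g,\qquad B=\mathcal T1 .$$

Up to the sign of $B$, these are the GLR weights of Glynn et al. (2021). A *run* at a chosen input returns $g$, $A$ and $B$ there. The algorithm knows only $m$ and $L$.

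Put $G_V(z)=E[V\mathbf 1\{Z>z\}]$. Then $S=G_1$ is the tail function, $f=G_B$ is the density, and $G_A$ is the GLR expression for $\partial S/\partial\theta$. Our targets are the VaR sensitivity and the gradient of (1):

$$v(y)=\frac{G_A(F^{-1}(y))}{f(F^{-1}(y))},\qquad\nabla\vartheta=\int_0^1v(y)\,\mu(dy).\tag{11}$$

As in Glynn et al. (2021), identifying (11) with derivatives in $\theta$ presumes the usual interchange of limits. The theorems concern (11) directly.

We first show that the required regularity of the tail follows from (C.1) and (C.2). Fix an integer $t\ge1$, write $M=M(e^{-t})$, and let $q$ attain the minimum in (3). Then $M\ge31$, and $t$, $q$ and $L(q)$ are all at most $M^2$. Such factors can therefore be absorbed into $M^C$.

**Lemma 3** *There is a number $\Lambda=M^C$ with the following properties. The functions $S$, $G_A$ and $G_B$ are continuously differentiable, and $S'=-f$. Whenever $S(z)\ge e^{-t-1}$ and $V\in\{1,A,B\}$,*

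$$|G_V(z)|,\ |G_V'(z)|\le\Lambda S(z),\qquad E[V^4\mathbf 1\{Z>z\}]\le\Lambda^4S(z).$$

*If also $S(z)\le3/4$, then $f(z)\ge S(z)/\Lambda$.*

*Proof.* Each of $A,B,\mathcal TA,\mathcal TB$ is a sum of boundedly many products of at most seven factors. The factors are $\Upsilon_1$, $1/g'$, and derivatives of $g$ or $\dot g$ of order at most three. The $i$th derivative of $g_j$ has $L^2$ norm at most $j^{i/2}\|g_j\|_2$. Thus (F.1), (C.1) and (C.2) bound every factor by $L(q)$ in $L^q$.

The four variables therefore have $L^{q/7}$ norms at most $CL(q)^7$. Since $q/7\ge4$, their $L^4$ norms conditional on $Z>z$ are at most $CL(q)^7S(z)^{-7/q}\le CM^7$.

For $\chi\in C_b^1$, integration by parts in $\upsilon_1$ gives $E[\chi'(Z)V]=E[\chi(Z)\mathcal TV]$. Hence the measure $E[V;Z\in dz]$ has density $G_{\mathcal TV}$. In particular $Z$ has no atoms, and $G_V'=-G_{\mathcal TV}$ is continuous. This proves the upper bounds.

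For the lower bound, let $\chi_h(x)=\min((x-z)^+,h)$ and $\mathcal Ng=\sum_jjg_j$. Gaussian isoperimetry and the coarea formula (Ledoux 1996) give

$$\sqrt{2/\pi}\int_z^{z+h}\min(S,1-S)\le E\big[|\nabla g|\,\mathbf 1\{z<Z<z+h\}\big].$$

By Cauchy–Schwarz and the identity $E\langle\nabla\chi_h(g),\nabla g\rangle=E[\chi_h(Z)\mathcal Ng]$, the square of the right side is at most $P(z<Z<z+h)\,E[\chi_h(Z)\mathcal Ng]$. Divide by $h^2$ and let $h\downarrow0$. Since $\|\mathcal Ng\|_q\le L(q)$,

$$\tfrac2\pi\min(S,1-S)^2\le f(z)\,E[\mathcal Ng\,\mathbf 1\{Z>z\}]\le f(z)\,L(q)\,S(z)^{1-1/q}.$$

The claim follows because $\min(S,1-S)\ge S/3$ when $S\le3/4$. □

The *sampler of depth $t$* is that of Section 2.1, using the surrogate of Theorem 2 with

$$\varepsilon=1/(9\Lambda),\qquad d=\lceil\log(L(q)/\varepsilon)+3t/q\rceil .$$

By (6) and Markov's inequality, the hypothesis of Theorem 1 holds. Also $d\le C\log M$ and $t^2/k\le d$. Hence one replication uses $c_t\le M^C$ runs, and the factor $5(t+2)e^{2t^2/k}$ in (4) is at most $M^C$.

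From $\nu$ independent replications, form

$$\widehat G_V(z)=\frac1\nu\sum_{l=1}^\nu W_l\,V(X_l)\,\mathbf 1\{g(X_l)>z\}.$$

For $e^{-t}\le p\le1/2$, set $\hat z=\inf\{z:\widehat G_1(z)\le p\}$ and

$$\hat v(1-p)=\frac{\widehat G_A(\hat z)}{\max\{\widehat G_B(\hat z),\,p/(2\Lambda)\}},\quad\text{clipped to }[-2\Lambda^2,2\Lambda^2].\tag{12}$$

All estimates are zero if $\nu=0$. The lower tail is treated through $-g$, which belongs to $\mathcal M(L)$ and has weights $A$ and $-B$.

To cover all levels, assign $y$ the depth $t=\lceil\log(1/\bar y)\rceil$, where $\bar y=\min(y,1-y)$. For each depth and each tail, use $\nu_t=\lfloor n/(4t^2c_t)\rfloor$ independent replications. This takes at most $n$ runs in total. The gradient estimator is

$$\delta_n=\int_0^1\hat v(y)\,\mu(dy).$$

The runs do not depend on $\mu$, so one experiment serves every distortion function.

**Theorem 3** *There is an absolute constant $C$ such that the following hold for every envelope $L$, every model in $\mathcal M(L)$ and every $n\ge1$.*

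*(a) For every $y\in(0,1)$, $\|\hat v(y)-v(y)\|_2\le M(\bar y)^C/\sqrt n$. If $p\le1/2$ and $S(z)\ge p$, then the estimator $\widehat G_1(z)$ at depth $\lceil\log(1/p)\rceil$ has relative root mean square error at most $M(p)^C/\sqrt n$.*

*(b) If $\mathcal I=\int M(\bar y)^C\mu(dy)<\infty$, then $\|\delta_n-\nabla\vartheta\|_2\le\mathcal I/\sqrt n$.*

*(c) If $\mathcal I<\infty$, then $\sqrt n(\delta_n-\nabla\vartheta)\Rightarrow N(0,\varsigma^2)$ as $n\to\infty$, for some $\varsigma\le\mathcal I$.*

*Proof.* Fix $t$ and $p\in[e^{-t},1/2]$, and let $S(z_p)=p$. By Lemma 3, $|(\log S)'|\le\Lambda$ as long as $S\ge e^{-t-1}$. Consequently, on $|z-z_p|\le3\varepsilon$,

$$e^{-1/3}p\le S\le e^{1/3}p,\qquad f\ge p/(2\Lambda),\qquad|G_V'|\le2\Lambda p .$$

Apply (4) to $\psi=V\mathbf 1\{g>z_p-\varepsilon\}$, with $3p/2$ in place of $p$. This gives $E[W^2\psi(X)^2]\le M^Cp^2$. Put

$$\Delta=p^{-1}\max_{V\in\{1,A,B\}}\ \sup_{|z-z_p|\le\varepsilon}|\widehat G_V(z)-G_V(z)| .$$

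Symmetrize, order the replications by their outputs, and apply Doob's inequality to the resulting partial sums. We obtain $E\Delta^2\le M^C/\nu$.

Suppose that $2\Lambda\Delta<\varepsilon$. Monotonicity of $\widehat G_1$ gives $|\hat z-z_p|\le2\Lambda\Delta$, and hence $|\widehat G_V(\hat z)-G_V(z_p)|\le5\Lambda^2p\Delta$. Since $|v|\le\Lambda^2$ and $f(z_p)\ge p/\Lambda$, (12) gives $|\hat v-v|\le20\Lambda^5\Delta$. If instead $2\Lambda\Delta\ge\varepsilon$, clipping gives $|\hat v-v|\le3\Lambda^2\le54\Lambda^4\Delta$. Together these yield

$$\|\hat v-v\|_2\le M^C/\sqrt\nu .\tag{13}$$

If $\nu_t\ge1$, then $\nu_t\ge n/(8t^2c_t)$. If $\nu_t=0$, the error is at most $\Lambda^2\le\Lambda^2(4t^2c_t/n)^{1/2}$. Since $M(e^{-t})\le e^{1/28}M(\bar y)$ at the depth of $y$, the first claim in (a) follows. The second follows in the same way from (4) and $S(z-2\varepsilon)\le e^{1/3}S(z)$. Minkowski's inequality gives (b).

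For (c), first fix a depth and a tail. We have $E[W^2V(X)^2]\le(t+2)EV^2<\infty$, and $g(X)$ has no atoms. The bracketing argument in Section 3 of Glynn et al. (2021) therefore shows that $\sqrt\nu(\widehat G_V-G_V)$ is stochastically equicontinuous. Also $\hat z-z_p=O_P(\nu^{-1/2})$ and $\widehat G_1(\hat z)=p+O_P(1/\nu)$. The maximum and the clipping in (12) are inactive with probability tending to one. Expanding at $z_p$ gives

$$\sqrt\nu\,(\hat v-v)=\nu^{-1/2}\sum_{l\le\nu}\phi_{p,l}+R_\nu(p),$$

where $R_\nu(p)\to0$ in probability and the $\phi_{p,l}$ are independent copies of

$$\phi_p=\frac1f\Big\{W(A-vB)(X)\,\mathbf 1\{g(X)>z_p\}+\frac{G_A'-vG_B'}{f}\big(W\mathbf 1\{g(X)>z_p\}-p\big)\Big\}.$$

Here $f$, $G_A'$ and $G_B'$ are evaluated at $z_p$. The variable $\phi_p$ is centered and $\|\phi_p\|_2\le M^C$. By (13), $R_\nu(p)$ is bounded in $L^2$ uniformly in $\nu$ and $p$. Hence $E|R_\nu(p)|\to0$, and dominated convergence gives the same conclusion after integration against $\mu$.

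The ordinary CLT now applies to each depth and tail, and these contributions are independent. By (a), $\sqrt n$ times the total error from depths above $t_0$ has $L^2$ norm at most the part of $\mathcal I$ coming from those depths. This tends to zero as $t_0\to\infty$, uniformly in $n$, which proves (c). □

If $L$ is finite everywhere, then $M(p)=p^{-o(1)}$. In that case $\mathcal I<\infty$ whenever $w(y)+1-w(1-y)=O(y^\gamma)$ for some $\gamma>0$, however small, and $w$ may have arbitrary jumps in the interior. If $\varsigma>0$, a fixed number (at least two) of independent copies of $\delta_n$ gives an asymptotically valid Student confidence interval for $\nabla\vartheta$.

## 4. Lower Bounds on the Number of Runs

We now allow any randomized algorithm that uses at most $n\ge1$ runs, chooses their inputs adaptively, and performs unlimited computation. Part (a) below shows that a power of $M(p)$ is necessary. Part (b) shows that the canonical rate can fail even when the losses have uniformly light tails.

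**Theorem 4** *(a) Let $L$ be an envelope, and let $p$ be smaller than an absolute constant. Suppose that, for every model in $\mathcal M(L)$, an algorithm estimates $v(1-p)$ to within $1$ with probability at least $3/4$. Then*

$$n\ge\frac{M(p)^{2/41}}{100\,L(28)^2\log^2(1/p)} .$$

*The same bound holds for estimating $S(z)$ within a factor of two, given any $z$ with $S(z)\ge p$.*

*(b) Let the envelope $L$ be constant on $[28,q_0]$ and infinite beyond $q_0$. Let $w(y)=y^\gamma$ with $0<\gamma<1/(80q_0)$. For all large $n$, every estimator of $\nabla\vartheta$ has root mean square error at least $n^{-40\gamma q_0}$ on some model in $\mathcal M(L)$ with $Ee^{|Z|}\le C$.*

*Proof. Step 1: Hiding one risk factor.* Let $p=e^{-t}$. Suppose that a smooth function $\psi:\mathbb R\to\mathbb R$ and a number $R\ge1$ satisfy

$$\psi\ge3\sqrt t\ \text{ on }[\sqrt t,\infty),\qquad R\,[\psi]_q\le L(q)/L(28)\ \text{ for all }q\ge28.\tag{14}$$

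Put $\tilde\psi=\psi-E\psi(\Upsilon_1)$. For $c\in\mathbb R^D$, consider at $\theta=1$ the model

$$g(\upsilon;\theta)=\theta\Big(\upsilon_1+\sum_{i=1}^Dc_i\tilde\psi(\upsilon_{i+1})\Big).$$

Here $g'=1$, $B=\upsilon_1$ and $A=\upsilon_1g-1$. A run therefore reveals only one linear functional of $c$. Also $v=F^{-1}$ and $\nabla\vartheta=\vartheta$. If $|c|\le3R$, orthogonality gives $[g]_q\le e\sqrt q+3R[\psi]_q\le L(q)$, so the model belongs to $\mathcal M(L)$.

Under the prior $P_0$, let $c\sim N(0,R^2I/D)$. Under $P_1$, add one to a uniformly chosen coordinate. In both cases $|c|\le3R$ with probability tending to one as $D\to\infty$.

Take $D>n$ and condition on the algorithm's random seed. By Gram–Schmidt, we may assume that it observes $\langle c,x_l\rangle$ for adaptively chosen orthonormal vectors $x_1,\dots,x_n$. Under $P_0$ these observations are independent $N(0,R^2/D)$ variables. Adding one to coordinate $i$ shifts their conditional means by $x_l(i)$. The Kullback–Leibler divergence from the law of the observations under $P_0$ to this shifted law is thus

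$$\frac D{2R^2}\,E_0\sum_{l\le n}x_l(i)^2 .$$

Its average over $i$ is $n/(2R^2)$. By convexity and Pinsker's inequality, the laws of the observations under $P_0$ and $P_1$ satisfy

$$d_{\rm TV}\le\sqrt n/(2R).\tag{15}$$

Let $D\to\infty$. By Lindeberg's theorem, the law of $Z$ given $c$ converges under $P_0$, in probability, to that of a centered normal variable $Z_0$. Its variance is $1+R^2\,\mathrm{Var}\,\psi\le2$. Under $P_1$ the limit is $Z_1=Z_0+\tilde\psi(\zeta)$, with $\zeta$ an independent standard normal variable. Since $|E\psi|\le1/R\le1$, for large $t$ we have

$$P(Z_0>2\sqrt t)\le p/2,\qquad P(Z_1>3\sqrt t-1)\ge P(Z_0+\psi(\zeta)>3\sqrt t)\ge p^{2/3}.\tag{16}$$

The two $(1-p)$-quantiles thus differ by more than $2$. At the point $z$ where $P(Z_0>z)=2p$, the tail probabilities differ by a factor of at least $p^{-1/3}/2$. Either task in (a) therefore distinguishes $P_0$ from $P_1$ with error probabilities at most $1/4+o(1)$. By (15), $n\ge R^2$.

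*Step 2: Proof of (a).* Put $s=t/41$ and $R=M(e^{-s})/(10tL(28))$. Because $M(e^{-s})\ge M(p)^{1/41}$, it suffices to prove $n\ge R^2$. We may assume $R\ge1$.

Let $q_*$ minimize $\log L(q)+s/q$, and put $\beta=s/q_*$ and $d=\lfloor2\beta\rfloor$. By optimality, $\beta$ is a subgradient of $\log L(e^x)$ at $\log q_*$. Hence

$$L(q)\ge L(q_*)(q/q_*)^\beta\qquad(q\ge28).$$

If $d=0$, the slope of $\log L(e^x)$ is at most $1/2$ up to $\log q_*$, and $q_*>2s\ge28$. Then $M(e^{-s})\le\sqrt e\,L(2s)\le tL(28)$, contradicting $R\ge1$. So $d\ge1$ and $q_*\le2s\le t$. It follows that $L(q)\ge L(q_*)(q/q_*)^{d/2}/\sqrt t$.

Take $\psi(x)=3\sqrt t\,(x/\sqrt t)^d$. Since $E\zeta^{2d}\le d^d$, we have $[\psi]_q\le6\sqrt t\,(e^2qd/t)^{d/2}$. Using $dq_*\le2s$ and $41>2e^3$,

$$\frac{L(q)}{[\psi]_q}\ge\frac{L(q_*)}{6t}\Big(\frac t{e^2dq_*}\Big)^{d/2}\ge\frac{L(q_*)e^{d/2}}{6t}\ge\frac{M(e^{-s})}{10t}.$$

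Thus (14) holds, and Step 1 applies.

*Step 3: Proof of (b).* Put $r=1/(2e\sqrt{q_0})$ and

$$\psi(x)=6\sqrt t\;P\big(rx+\sqrt{1-r^2}\,\zeta>r\sqrt t\big).$$

This Gaussian smoothing multiplies the $j$th chaos by $r^j$, so $\|\psi_j\|_2\le6\sqrt t\,r^je^{-r^2t/4}$. Hence (14) holds for large $t$ with

$$R=e^{r^2t/4}/(12\sqrt t).\tag{17}$$

Choose $t$ large with $R^2=4n$. Then $t\sim8e^2q_0\log n$, and the right side of (15) equals $1/4$.

For large $t$, we have $0\le\psi(x)\le1+12|x|$, as is seen by separating $x\ge\sqrt t/2$ from $x<\sqrt t/2$. With prior probability tending to one as $D\to\infty$, the terms of $Z$ arising from the Gaussian part of $c$ are bounded by $1/2$ and have total variance at most $4$. They are independent and centered, so these two facts give $Ee^{|Z|}\le C$ under both priors. In particular $|F^{-1}(y)|\le C+\log(1/\bar y)$, which is $\mu$-integrable. The risk measures therefore converge in probability to $\vartheta(Z_0)$ and $\vartheta(Z_1)$.

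Since $\psi\ge0$, the tail function of $Z_0+\psi(\zeta)$ dominates that of $Z_0$. Integrating the difference of the distorted tails over $[2\sqrt t,3\sqrt t]$ and using (16),

$$\vartheta(Z_1)-\vartheta(Z_0)\ge\sqrt t\,\big(e^{-2\gamma t/3}-e^{-\gamma t}\big)-1/R .$$

As $16e^2/3<40$ and $40\gamma q_0<1/2$, this exceeds $10n^{-40\gamma q_0}$ for large $n$. Under one of the two priors, any estimator errs by at least $4n^{-40\gamma q_0}$ with probability at least $3/8-o(1)$. This proves (b). □

For the envelope in (b), $M(p)$ is proportional to $p^{-1/q_0}$. Theorem 3 gives the canonical rate when $C/q_0<\gamma\le1$, and Theorem 4 excludes it when $\gamma<1/(80q_0)$. For large $q_0$, the critical distortion exponent is therefore of order $1/q_0$. More generally, $M(p)\ge p^{-1/q_0}$ whenever $L$ is infinite beyond $q_0$. Hence the tasks in Theorem 4(a) can be performed with $p^{-o(1)}$ runs if and only if $L$ is finite everywhere.

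## 5. Applications

### 5.1. Lognormal Portfolios and Prospect Theory

Let $Z=\sum_i\theta_i\exp\langle b_i,\Upsilon\rangle$, and differentiate with respect to one weight. Assume that $\theta_i\ge0$, $\sum_i\theta_i=1$ and $|b_i|\le s$. Assume also that the loadings on the first factor satisfy $b_{i1}\ge0$ and $\sum_i\theta_ib_{i1}\ge\beta>0$. The numbers of assets and factors are arbitrary.

The $j$th chaos of $\exp\langle b,\Upsilon\rangle$ has norm $e^{|b|^2/2}|b|^j/\sqrt{j!}$. By Cauchy–Schwarz, $[g]_q$ and $[\dot g]_q$ are at most $\sqrt2\exp(s^2/2+e^2s^2q)$. Jensen's inequality gives $g'\ge\beta\exp\langle\bar b,\Upsilon\rangle$ for a convex combination $\bar b$ of the $b_i$. Thus $L(q)=e^{Kq}$ is a valid envelope for some $K=K(s,\beta)$, and for small $p$,

$$M(p)=\exp\big(2\sqrt{K\log(1/p)}\big).$$

Theorem 3 gives the canonical rate and a CLT for every proportional hazard distortion, and for Prelec's distortion with $\alpha>1/2$. The threshold $1/2$ cannot be lowered: for $\alpha<1/2$, the risk measure of a single nondegenerate lognormal asset is infinite.

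### 5.2. Revaluation of a Derivatives Portfolio

Suppose that a portfolio driven by Brownian factors is revalued at a fraction $r^2$ of its maturity. With a linear position in the first factor, its value has the form

$$Z=\Upsilon_1+\theta\,E\big[\pi\big(r\Upsilon+\sqrt{1-r^2}\,\widetilde\Upsilon\big)\mid\Upsilon\big],$$

where $\widetilde\Upsilon$ is an independent copy of $\Upsilon$. One run is one revaluation, and we take $\theta=1$. Assume that $\|\pi\|_2\le2$ and that $\pi$ is nondecreasing in its first argument. The payoff may have arbitrary discontinuities.

Then $g'\ge1$, and the $j$th chaos of the second term has norm at most $2r^j$. If $q_0=1/(4e^2r^2)\ge28$, we may take $L=6\sqrt{q_0}$ on $[28,q_0]$. By Theorem 3, $r^{-C}p^{-Cr^2}$ revaluations suffice for fixed accuracy at tail probability $p$.

The outputs in Step 3 of the proof of Theorem 4 have this form, with $\pi$ a centered portfolio of digital options. By Step 1 and (17), estimating their tail probabilities requires at least $p^{-r^2/2}/(144\log(1/p))$ revaluations for small $p$. The order of the exponent is therefore exactly the ratio of the risk horizon to the maturity.

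## 6. Conclusion

For smooth, nondegenerate Gaussian models, the number of runs needed to compute a tail probability or a VaR sensitivity is governed by a power of the moment bound $M(p)$, in every dimension. This gives gradient estimators with the canonical rate for distortions that put most of their sampling difficulty on outcomes beyond the reach of independent sampling.

The results count runs of the model. Each replication also solves convex fitting problems and evaluates a polynomial about $1/p$ times, so no saving in total arithmetic is claimed. The constants have not been optimized, and the bounds are not intended as practical sample sizes. Open questions include the best power of $M(p)$, the benefit of observing the full input gradient in each run, and the extension to non-Gaussian inputs.
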